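# Bounding the Complexity of Kernel Ranking by the Rare Class Alone, with Application to Multi-Level Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rare class kernel methods aim to make the cost of learning depend on the rare class rather than on the whole dataset. Existing guarantees that avoid model assumptions, however, are governed by the spectrum of the full kernel matrix. In this paper we show that the rare class block $K_{++}$ is enough, even when the majority class is arbitrary. We give a one-pass algorithm that attains the standard risk bound of kernel RankSVM. The expected number of kernel functions it uses is of order $\log\det(I+K_{++})$, plus a logarithmic term. We also give a predictor whose logistic regret against any kernel hypothesis $w$ is $\frac{\lambda}{2}\|w\|^2+O(\log\det(I+K_{++}/\lambda))$ on every sequence, for $\lambda\ge1$. Consequently, eigenvalue decay in one class yields the same minimax rate as eigenvalue decay in both. Each method subtracts a quadratic term from a kernel expansion, and we prove that expansions alone do not suffice. They can need exponentially more kernel functions, and they cannot improve on the rate $m^{-1/2}$ in the sample size $m$, even for a rare class of rank one. Both results extend to multi-level problems.

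*Keywords:* rare class, ranking loss, RankSVM, Nyström method, effective dimension, improper learning

## 1. Introduction

In fraud detection, fault diagnosis and hospital admission prediction, a small class of interest must be separated from a very large background. The two classes often differ in structure as well as size. The rare class may arise from a few mechanisms, while the majority class contains everything else. It is natural to ask whether a kernel method must pay for the complexity of this background.

Tayal et al. (2015) propose RankRC, which minimizes the ranking loss of RankSVM (Herbrich et al., 2000) using kernel functions at the rare points only. Tayal et al. (2018) identify RankRC as a Nyström method and bound its distance from RankSVM. Their bound favors choosing rare points first. For RankRC itself, however, it equals the a priori bound on the size of the RankSVM hypothesis. It therefore leaves open whether accuracy can be preserved at a cost set by the rare class.

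The general theory of kernel approximation measures complexity through the whole input distribution. Rudi et al. (2015) do so for the square loss. For convex Lipschitz losses, Della Vecchia et al. (2024) obtain the rate $m^{-1/2}$ with about $m^{1/\beta}$ Nyström points when the input covariance has eigenvalues $O(j^{-\beta})$. The online methods of Calandriello et al. (2017) and Jézéquel et al. (2019) use the effective dimension of the full kernel matrix. In each case, a high-dimensional majority class can remove the savings.

Statistical bounds have the same limitation. For the logistic loss, the regret bound of Seeger et al. (2008) contains the log-determinant of the full kernel matrix. The risk bound of Mourtada and Gaïffas (2022) contains the effective dimension of the input covariance.

More is known when the logistic model is correct. The Hessian of the risk is then dominated by the rare class covariance, so the results of Marteau-Ferey et al. (2019) give rates governed by that class for large samples. Wang (2020) gives a related asymptotic result in finite dimension. Outside classification, Hundrieser et al. (2024) show that empirical optimal transport adapts to the simpler of two distributions. We know of no corresponding result for kernel learning without a model assumption.

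This paper makes four contributions.

- We show that the risk bound of RankSVM can be attained with a number of kernel functions controlled by the rare class spectrum alone (Theorem 2 and Corollary 3). The only assumption on the majority class is that the kernel is bounded.
- We show that the majority class can be deleted from the log-determinant in the regret bound for kernel logistic regression, on every individual sequence (Theorem 5). This gives the minimax rate under a capacity condition on one class (Corollary 6).
- We prove that ordinary kernel expansions can achieve neither result, however they are trained. We also prove that kernel functions at rare points alone do not suffice (Proposition 7 and Theorem 9).
- We extend both results to multiple levels. For multinomial prediction, only the diagonal blocks of the rare levels enter the bound (Corollary 10).

Section 2 introduces the representation, and Section 3 compares it with RankSVM. Section 4 treats the logistic loss. Section 5 gives lower bounds for Nyström and other kernel methods. Section 6 covers multiple levels, and Section 7 concludes.

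## 2. Ranking Loss and Rare Class Representations

### 2.1. Ranking Loss and the Rare Class Spectrum

Let $\phi$ map the input space $\mathcal X$ into a separable Hilbert space $\mathcal F$, with kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $k(x,x)\le\kappa$. Write $f_w(x)=\langle w,\phi(x)\rangle$. A training set has $m_+$ rare points and $m_-$ majority points. The kernel matrix of the rare points is $K_{++}$.

Let $P_+$ and $P_-$ be the class distributions, and let $\ell_h(z)=\max(0,1-z)$. The ranking risk is

$$R(f)=\mathbb E\,\ell_h\big(f(x^+)-f(x^-)\big),\qquad (x^+,x^-)\sim P_+\times P_- .$$

It is an upper bound on $1-\mathrm{AUC}(f)$. Its empirical version $\hat R$ averages over all $m_+m_-$ training pairs. RankSVM minimizes $\hat R(f_w)+\frac\lambda2\|w\|^2$. The standard excess risk bound against the ball $\|w\|\le B$ has order $B\sqrt{\kappa/m_+}$.

For a positive semi-definite matrix or trace class operator $A$, define

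$$\Gamma(A)=\log\det(I+A).$$

This function is increasing and concave, depends only on the nonzero eigenvalues, and satisfies $\Gamma(A)\le\operatorname{tr}A$.

Let $C_+=\mathbb E[\phi(x^+)\phi(x^+)^T]$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. If $\kappa=1$ and $C_+$ has rank $d$, then $\Gamma(aC_+)\le d\log(1+a)$. If $\mu_j\le j^{-\beta}$ with $\beta>1$, comparison with an integral gives

$$\Gamma(aC_+)\le c_\beta\,a^{1/\beta},\qquad c_\beta=\int_0^\infty\log(1+z^{-\beta})\,dz<\infty. \tag{1}$$

### 2.2. A Residual-Corrected Representation

RankRC restricts $w$ to the span of the rare training features. Let $\Pi$ be the orthogonal projection onto this span, and let $r(x)=\|\phi(x)-\Pi\phi(x)\|$. For any $w$, the Cauchy–Schwarz inequality gives

$$\langle\Pi w,\phi(x)\rangle-\|w-\Pi w\|\,r(x)\le f_w(x),$$

with equality at every rare training point. Lowering the scores of majority points never increases the ranking loss. On the training set, the single feature $r$ can therefore replace all the directions that RankRC discards. A similar distance is used as a novelty score by Hoffmann (2007).

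This observation does not control test error, since $r$ need not vanish at new rare points. It does suggest a form for the hypothesis. Given landmarks $z_1,\dots,z_n$ with linearly independent features, let $r_{(i)}(x)$ be the distance from $\phi(x)$ to the span of the first $i$ of them. We call

$$f(x)=\sum_{i=1}^n\alpha_i k(z_i,x)-\sum_{i=0}^n a_i\,r_{(i)}(x)^2,\qquad a_i\ge0, \tag{2}$$

a *residual-corrected* hypothesis.

The correction needs no kernel evaluations beyond those of the expansion, except $k(x,x)$. Indeed, let $LL^T$ be the Cholesky factorization of the landmark kernel matrix, and let $c=L^{-1}(k(z_i,x))_{i\le n}$. Then $r_{(i)}(x)^2=k(x,x)-\sum_{l\le i}c_l^2$.

## 3. Theoretical Comparison with RankSVM

We work in a sequential setting that covers test risk, the training objective and multi-level ranking together. A sequence of $T$ rounds is fixed in advance and revealed one round at a time. Round $t$ consists of finitely many points $x_{t,j}$ and a nonnegative convex function $L_t$ of their scores. Write $L_t(f)$ for its value at the scores $(f(x_{t,j}))_j$.

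We assume that $L_t(0)\le1$. We also assume that, for some numbers $u_{t,j}\ge0$, every subgradient $g$ of $L_t$ satisfies

$$\sum_j|g_j|\le2\qquad\text{and}\qquad g_j\ge-u_{t,j}. \tag{3}$$

A ranking loss is nondecreasing in each majority score, so we can take $u_{t,j}=0$ at majority points. The operator

$$M=\sum_{t,j}u_{t,j}\,\phi(x_{t,j})\phi(x_{t,j})^T$$

then involves rare points only.

**Algorithm.** Fix $B>0$ and set $\eta=B/\sqrt{8\kappa T}$. Start with no landmarks, $w_1=0$ and $W_1=B\sqrt{\kappa T}$. In round $t$, let $\Pi_t$ be the projection onto the span of the current landmark features, and let $r_t(x)=\|\phi(x)-\Pi_t\phi(x)\|$.

1. Use the hypothesis
$$f_t(x)=\langle w_t,\phi(x)\rangle-\frac{W_t}{4\kappa}\,r_t(x)^2.$$
Let $g$ be a subgradient of $L_t$ at the resulting scores.

2. Select at most one index, choosing $j$ with probability $|g_j|/2$. If none is selected, set $\hat G_t=0$. Otherwise put $x=x_{t,j}$ and $p=r_t(x)^2/\kappa$, and draw $\xi\sim\mathrm{Bernoulli}(p)$. Add $x$ to the landmarks if $\xi=1$. With the convention $0/0=0$, set
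$$\hat G_t=2\operatorname{sign}(g_j)\Big(\Pi_t\phi(x)+\frac{\xi}{p}\big(\phi(x)-\Pi_t\phi(x)\big)\Big).$$

3. Let $w_{t+1}$ be the projection of $w_t-\eta\hat G_t$ onto the ball of radius $B$, and set
$$W_{t+1}=W_t\Big(1+\frac1{4\kappa}\sum_jg_j\,r_t(x_{t,j})^2\Big). \tag{4}$$

By (3), the factor in (4) lies in $[\frac12,\frac32]$, so $W_t>0$. Each $w_t$ lies in the span of the landmark features. Hence the average $\bar f=\frac1T\sum_tf_t$ has the form (2), and its linear part $\bar w$ satisfies $\|\bar w\|\le B$.

The update of $w_t$ is projected gradient descent (Zinkevich, 2003) with an unbiased gradient estimate. Selection by distance to the current span goes back to Engel et al. (2004). Determinants have been used to analyze such selection rules by Deshpande and Vempala (2006) and Sun et al. (2012). Equation (4) is a wealth update of the kind used in coin betting (Orabona and Pál, 2016).

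The new step is to use this wealth to count majority landmarks. If they are added much more often than rare landmarks, $W_t$ grows exponentially. The regret inequality will rule out such growth.

Let $N^+$ be the number of landmarks added with $g_j<0$, and let $N^-$ be the number added with $g_j>0$. All majority landmarks are counted in $N^-$. We first bound $N^+$.

**Lemma 1.** *The algorithm satisfies $\mathbb E\,3^{N^+}\le\det(I+M/\kappa)$.*

PROOF. Let $A$ be the random set of pairs $(t,j)$ counted by $N^+$. Let $H$ be the Gram matrix of the vectors $h_{t,j}=\sqrt{u_{t,j}}\,\phi(x_{t,j})$. Given the earlier rounds, (3) shows that $(t,j)$ enters $A$ with probability at most $u_{t,j}\,r_t(x_{t,j})^2/(2\kappa)$.

Fix a set $S$ of pairs from distinct rounds, and list its vectors in time order as $h_1,\dots,h_l$. If the first $i-1$ pairs have entered $A$, the landmark span contains $h_1,\dots,h_{i-1}$. The $i$th pair then enters with conditional probability at most

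$$\frac{1}{2\kappa}\operatorname{dist}\big(h_i,\operatorname{span}\{h_1,\dots,h_{i-1}\}\big)^2.$$

The product of these squared distances is the Gram determinant. Hence

$$\Pr(S\subseteq A)\le(2\kappa)^{-|S|}\det H_{SS}.$$

This also holds when $S$ contains two pairs from one round, since the probability is then zero. Using $3^{|A|}=\sum_{S\subseteq A}2^{|S|}$ and the expansion of a determinant in principal minors,

$$\mathbb E\,3^{|A|}\le\sum_S\det(H_{SS}/\kappa)=\det(I+H/\kappa).$$

Finally, $H$ and $M$ have the same nonzero eigenvalues. □

**Theorem 2.** *Let $\varepsilon=10B\sqrt{\kappa/T}$, and let $n$ be the final number of landmarks. For every sequence of rounds satisfying the assumptions above,*

$$\mathbb E\left[\Big(\frac1T\sum_tL_t(f_t)-\min_{\|w\|\le B}\frac1T\sum_tL_t(f_w)\Big)_+\right]\le\varepsilon \tag{5}$$

*and*

$$\mathbb E\,n\le\frac52\Big(\Gamma(M/\kappa)+\log(10+10/\varepsilon)\Big). \tag{6}$$

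PROOF. Let $\mathbb E_t$ denote expectation given the earlier rounds, and let $G_t=\sum_jg_j\phi(x_{t,j})$. By construction, $\mathbb E_t\hat G_t=G_t$. The two components of $\hat G_t$ are orthogonal, and $r_t(x)^2/p=\kappa$ whenever $p>0$. Thus

$$\mathbb E_t\|\hat G_t\|^2\le4(\kappa+\kappa)=8\kappa.$$

For $\|w\|\le B$, convexity and (4) give

$$
\begin{aligned}
L_t(f_t)-L_t(f_w)&\le\langle G_t,w_t-w\rangle-\frac{W_t}{4\kappa}\sum_jg_j\,r_t(x_{t,j})^2\\
&=\langle G_t,w_t-w\rangle-(W_{t+1}-W_t).
\end{aligned}\tag{7}
$$

Projection onto the ball gives $\|w_{t+1}-w\|^2\le\|w_t-\eta\hat G_t-w\|^2$. Expanding and summing,

$$\sum_t\langle\hat G_t,w_t-w\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\|\hat G_t\|^2.$$

Put $\Delta_t=G_t-\hat G_t$. Summing (7), we obtain, simultaneously for all $\|w\|\le B$,

$$\sum_tL_t(f_t)-\sum_tL_t(f_w)+W_{T+1}\le Z, \tag{8}$$

where

$$Z=W_1+\frac{B^2}{2\eta}+\frac\eta2\sum_t\|\hat G_t\|^2+\Big|\sum_t\langle\Delta_t,w_t\rangle\Big|+B\Big\|\sum_t\Delta_t\Big\|.$$

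The second and third terms together have expectation at most $B\sqrt{8\kappa T}$. The $\Delta_t$ are martingale differences with $\mathbb E_t\|\Delta_t\|^2\le8\kappa$. Taking second moments, each of the last two terms also has expectation at most $B\sqrt{8\kappa T}$. Therefore

$$\mathbb EZ\le(1+3\sqrt8)\,W_1\le10W_1=\varepsilon T.$$

Since $Z\ge0$ and $W_{T+1}>0$, inequality (8) proves (5).

Now take $w=0$ in (8). The losses are nonnegative and $L_t(0)\le1$, so $W_{T+1}\le T+Z$. By Jensen's inequality,

$$\mathbb E\log\frac{W_{T+1}}{W_1}\le\log(10+10/\varepsilon). \tag{9}$$

The conditional probabilities that round $t$ increases $N^+$ and $N^-$ are

$$p_t^+=\sum_{j:g_j<0}\frac{|g_j|\,r_t(x_{t,j})^2}{2\kappa},\qquad p_t^-=\sum_{j:g_j>0}\frac{g_j\,r_t(x_{t,j})^2}{2\kappa}.$$

Their sum is at most one, and (4) can be written as

$$\frac{W_{t+1}}{W_t}=\frac32\,p_t^-+\frac12\,p_t^++(1-p_t^--p_t^+).$$

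Concavity of the logarithm gives

$$\log\frac{W_{t+1}}{W_t}\ge p_t^-\log\frac32-p_t^+\log2.$$

We sum over $t$, take expectations, and use (9) and $n=N^++N^-$ to obtain

$$\log\frac32\cdot\mathbb E\,n\le\log3\cdot\mathbb EN^++\log(10+10/\varepsilon).$$

By Lemma 1 and Jensen's inequality, $\log3\cdot\mathbb EN^+\le\Gamma(M/\kappa)$. Since $1/\log\frac32<\frac52$, this proves (6). □

**Corollary 3.** *Take $T=m_+$ and $\varepsilon=10B\sqrt{\kappa/m_+}$.*

*(a) Run the algorithm on $m_+$ independent pairs from $P_+\times P_-$, one pair per round. For every $P_-$,*

$$\mathbb E\,R(\bar f)\le\inf_{\|w\|\le B}R(f_w)+\varepsilon.$$

*Conditionally on the data,*

$$\mathbb E\,n\le\frac52\Big(\Gamma(K_{++}/\kappa)+\log(10+10/\varepsilon)\Big). \tag{10}$$

*Moreover, $\mathbb E\,\Gamma(K_{++}/\kappa)\le\Gamma(m_+C_+/\kappa)$.*

*(b) For any training set, let $w^*\ne0$ be the RankSVM solution. Run the algorithm with $B=\|w^*\|$ and $L_t=\hat R$ in every round. Then (10) holds, and*

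$$\mathbb E\Big[\Big(\hat R(\bar f)+\frac\lambda2\|\bar w\|^2-\hat R(f_{w^*})-\frac\lambda2\|w^*\|^2\Big)_+\Big]\le\varepsilon.$$

PROOF. Condition (3) holds with weight zero at majority points. At rare points the weight is $1$ in (a) and $1/m_+$ in (b). In both cases $M$ has the same nonzero eigenvalues as $K_{++}$, so (6) gives (10).

In (a), $f_t$ is independent of the $t$th pair, so $\mathbb EL_t(f_t)=\mathbb ER(f_t)$. The risk bound follows from (5) and convexity of $R$. The last assertion follows from concavity of $\Gamma$ and $\mathbb EM=m_+C_+$.

Part (b) follows from (5), convexity of $\hat R$, and $\|\bar w\|\le\|w^*\|$. □

For $\kappa=1$ and $\mu_j\le j^{-\beta}$, inequality (1) shows that excess risk $\varepsilon\le\frac12$ is attained with

$$\mathbb E\,n=O\big((B/\varepsilon)^{2/\beta}+\log(1/\varepsilon)\big) \tag{11}$$

landmarks. This is the exponent obtained by Della Vecchia et al. (2024), now with the decay condition imposed on one class only. If the Cholesky factor is maintained, training in (a) takes $O(m_+(n+1))$ kernel evaluations and $O(m_+(n+1)^2)$ arithmetic operations.

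## 4. Rare Class Bounds for the Logistic Loss

Section 3 bounds the size of the hypothesis. We now show that the rare class also bounds the amount of data needed. We use the logistic loss, whose optimal score is the log-odds and hence gives an optimal ranking.

The result holds for general choice models. In round $t$, the learner sees a finite list of vectors $\psi_{t,j}\in\mathcal F$ and offsets $b_{t,j}\in\mathbb R$. It outputs a distribution $q_t$ on the list, and then an index $y_t$ is revealed. The comparator $w$ predicts

$$p_{w,t}(j)\propto\exp\big(b_{t,j}+\langle w,\psi_{t,j}\rangle\big).$$

Write $\psi_t=\psi_{t,y_t}$ for the chosen vector. In this section, let $M=\sum_{t\le T}\psi_t\psi_t^T$. For $\lambda>0$, define

$$\Sigma_t=\Big(\lambda I+\sum_{s<t}\psi_s\psi_s^T\Big)^{-1},\qquad\sigma_t^2=\langle\psi_t,\Sigma_t\psi_t\rangle,\qquad v_t=\frac{\Sigma_t\psi_t}{\sqrt{1+\sigma_t^2}}.$$

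The rank-one formulas for inverses and determinants give

$$\Sigma_{t+1}=\Sigma_t-v_tv_t^T,\qquad\sum_t\log(1+\sigma_t^2)=\Gamma(M/\lambda). \tag{12}$$

Let $\mathsf P$ be the law under which $\theta_1\sim N(0,I/\lambda)$ and $\zeta_1,\dots,\zeta_T\sim N(0,1)$ are independent. Define a random walk and a random prediction by

$$\theta_{t+1}=\theta_t+\zeta_tv_t,\qquad p_t(j)\propto\exp\Big(b_{t,j}+\langle\theta_t,\psi_{t,j}\rangle-\frac12\langle\psi_{t,j},\Sigma_t\psi_{t,j}\rangle\Big). \tag{13}$$

The learner outputs the mixture

$$q_t(j)=\frac{\mathbb E_{\mathsf P}\big[p_t(j)\prod_{s<t}p_s(y_s)\big]}{\mathbb E_{\mathsf P}\big[\prod_{s<t}p_s(y_s)\big]}. \tag{14}$$

In infinite dimension, $\theta_1$ is read as the Gaussian process with covariance $\langle\cdot,\cdot\rangle/\lambda$. The predictions depend on the presented vectors only through their inner products. In the proofs, we may therefore restrict to the finite-dimensional span of these vectors and $w$.

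The analysis uses a Gaussian change of measure, as in Kakade and Ng (2004). It also uses a bound on the expected log-normalizer that is familiar from variational inference (Blei and Lafferty, 2007).

Two features of (13) differ from the usual Bayesian predictor. The parameter moves, with increments determined by the chosen vectors alone. In addition, half the variance is subtracted from each score. As a result, uncertainty about unchosen vectors adds nothing to the regret bound.

**Lemma 4.** *Fix the sequence of rounds and $w\in\mathcal F$. There is a law $\mathsf Q$ for $(\theta_1,\zeta_1,\dots,\zeta_T)$ under which $\theta_t\sim N(w,\Sigma_t)$ for every $t$, and*

$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)=\frac\lambda2\|w\|^2+\frac12\Gamma(M/\lambda).$$

PROOF. Under $\mathsf Q$, draw $\theta_1\sim N(w,I/\lambda)$ and independent standard normal variables $\nu_t$. Set

$$\zeta_t=\frac{\langle w-\theta_t,\psi_t\rangle+\nu_t}{\sqrt{1+\sigma_t^2}}.$$

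All variables are jointly Gaussian. Suppose that $e_t=\theta_t-w$ has law $N(0,\Sigma_t)$, as it does for $t=1$. Then $\mathbb E\zeta_t=0$, $\mathbb E\zeta_t^2=1$ and $\mathbb E[\zeta_te_t]=-v_t$. Hence $e_{t+1}=e_t+\zeta_tv_t$ is centered, with covariance

$$\Sigma_t-2v_tv_t^T+v_tv_t^T=\Sigma_{t+1}.$$

This proves the first claim by induction.

The variable $\theta_1$ contributes $\frac\lambda2\|w\|^2$ to the divergence. Given the earlier variables, $\zeta_t$ is Gaussian with variance $1/(1+\sigma_t^2)$. Its expected conditional divergence from $N(0,1)$ is therefore

$$\frac12\Big(\mathbb E\zeta_t^2-1+\log(1+\sigma_t^2)\Big)=\frac12\log(1+\sigma_t^2).$$

The chain rule and (12) give the second claim. □

**Theorem 5.** *Let $\mathrm{Reg}(w)=\sum_{t\le T}\log\big(p_{w,t}(y_t)/q_t(y_t)\big)$. The following bounds hold for every sequence, every $\lambda>0$ and every $w\in\mathcal F$.*

*(a) If the chosen vectors satisfy $\|\psi_t\|^2\le\kappa$, then*

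$$\mathrm{Reg}(w)\le\frac\lambda2\|w\|^2+\Big(1+\frac\kappa{4\lambda}\Big)\Gamma(M/\lambda). \tag{15}$$

*No condition is placed on the number or norms of the unchosen vectors.*

*(b) Suppose that $T\ge2$ and every list has at most $J$ entries. In (14), replace each $p_t$ by its mixture with the uniform distribution, giving the latter weight $1/T$. Then, with no bound on any norm,*

$$\mathrm{Reg}(w)\le\frac\lambda2\|w\|^2+\Big(\frac12+\log_2(JT)\Big)\Gamma(M/\lambda)+2.$$

PROOF. The product of the probabilities (14) telescopes. With $\mathsf Q$ from Lemma 4, Jensen's inequality gives

$$-\sum_t\log q_t(y_t)=-\log\mathbb E_{\mathsf P}\prod_tp_t(y_t)\le\sum_t\mathbb E_{\mathsf Q}[-\log p_t(y_t)]+\mathrm{KL}(\mathsf Q\,\|\,\mathsf P). \tag{16}$$

Let $z_j$ denote the exponent in (13). Since $\theta_t\sim N(w,\Sigma_t)$ under $\mathsf Q$,

$$\mathbb E_{\mathsf Q}\,e^{z_j}=e^{b_{t,j}+\langle w,\psi_{t,j}\rangle}\quad\text{for every }j,\qquad\mathbb E_{\mathsf Q}\,z_{y_t}=b_{t,y_t}+\langle w,\psi_t\rangle-\frac{\sigma_t^2}2.$$

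By concavity of the logarithm,

$$\mathbb E_{\mathsf Q}[-\log p_t(y_t)]\le\log\sum_j\mathbb E_{\mathsf Q}\,e^{z_j}-\mathbb E_{\mathsf Q}\,z_{y_t}=-\log p_{w,t}(y_t)+\frac{\sigma_t^2}2. \tag{17}$$

Combining (16), (17) and Lemma 4,

$$\mathrm{Reg}(w)\le\frac\lambda2\|w\|^2+\frac12\Gamma(M/\lambda)+\frac12\sum_t\sigma_t^2.$$

In (a) we have $\sigma_t^2\le\kappa/\lambda$. The inequality $z\le(1+z/2)\log(1+z)$ for $z\ge0$, together with (12), now gives (15).

In (b), inequality (16) holds for the modified $p_t$. If $\sigma_t^2\le1$, then (17) bounds the excess loss under $\mathsf Q$ in round $t$ by

$$\frac{\sigma_t^2}2-\log(1-1/T)\le\log(1+\sigma_t^2)+\frac2T.$$

If $\sigma_t^2>1$, the uniform component bounds the whole loss in that round by

$$\log(JT)\le\log_2(JT)\log(1+\sigma_t^2).$$

Summing over $t$ and adding the divergence from Lemma 4 proves (b). □

For binary classification, let the list contain $0$ for the majority label and $\phi(x_t)$ for the rare label. Give the majority label offset zero and the rare label a fixed offset $b$. The comparator is then logistic regression with log-odds $b+f_w(x)$. A majority example has chosen vector zero, so

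$$\Gamma(M/\lambda)=\Gamma(K_{++}/\lambda).$$

Thus any number of arbitrary majority examples can be inserted anywhere in the sequence without changing the bound (15).

Let $R_{\log}$ denote expected logarithmic loss on a new example. Let $\bar q(\cdot\mid x)$ be the average, over $t\le m$, of the prediction that round $t$ would make on input $x$.

**Corollary 6.** *For $m$ independent examples from any distribution with rare class probability $\pi$, and for every $w$,*

$$\mathbb E\,R_{\log}(\bar q)-R_{\log}(p_w)\le\frac1m\Big[\frac\lambda2\|w\|^2+\Big(1+\frac\kappa{4\lambda}\Big)\Gamma(\pi mC_+/\lambda)\Big].$$

*In particular, suppose that $\kappa=1$, $\mu_j\le j^{-\beta}$ with $\beta>1$, and $\pi m\ge1$. With $\lambda=(\pi m)^{1/(\beta+1)}$,*

$$\mathbb E\,R_{\log}(\bar q)-\inf_{\|w\|\le1}R_{\log}(p_w)\le\Big(\frac12+\frac54c_\beta\Big)\,\pi\,(\pi m)^{-\beta/(\beta+1)}. \tag{18}$$

PROOF. Take expectations in (15). The prediction rule of round $t$ is independent of example $t$, and logarithmic loss is convex in the prediction. Also $\mathbb EM=\pi mC_+$, and $\Gamma$ is concave. This proves the first bound.

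For the second, $\lambda\ge1$ and $\pi m/\lambda=\lambda^\beta$. By (1), $\Gamma(\pi mC_+/\lambda)\le c_\beta\lambda$. □

The logistic model is not assumed to be correct, and no risk minimizer is assumed to exist.

## 5. Relation to Nyström Approximation and Other Kernel Expansions

RankRC, RankSVM and the Nyström method all return a hypothesis $f_w$, which is linear in the features. In this section we show that such hypotheses cannot achieve the preceding guarantees. We also examine the sharpness of those guarantees. All examples use the linear kernel and orthonormal vectors $e_i,e_i'$, with $\kappa=1$.

### 5.1. Number of Kernel Functions

**Proposition 7.** *(a) For every $n\ge1$, there is a problem with $C_+$ of rank one on which every expansion $f=\sum_{i\le n}\alpha_ik(z_i,\cdot)$ with $z_i\in\mathcal X$ satisfies*

$$R(f)-\inf_{\|w\|\le1}R(f_w)\ge\frac1{4n}.$$

*For expansions of norm at most one, there is such a problem with lower bound $1/(4\sqrt n)$.*

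*(b) For all integers $N_+,N_-\ge1$ and all $s\in(0,1]$, there is a problem with the following properties. The nonzero spectrum of $C_+$ consists of $N_+$ eigenvalues equal to $s^2/N_+$. Some $w$ with $\|w\|^2=N_-/s^2$ has $R(f_w)=0$. Yet $R(f)\ge\frac14$ whenever $f(x)$ is a function of $k(x,x)$ and of the kernel values at no more than $N_+/2$ rare points and $N_-/2$ majority points.*

PROOF. (a) Let $\mathcal X=\{\pm e_0,e_1,\dots,e_N\}$. Let $P_+$ be uniform on $\pm e_0$, and let $P_-$ be uniform on $e_1,\dots,e_N$. The unit vector $w=-N^{-1/2}\sum_{j\ge1}e_j$ has risk $1-N^{-1/2}$.

An $n$-term expansion has mean zero under $P_+$ and vanishes on at least $N-n$ majority points. By convexity, each of these points has average loss at least one. Hence $R(f)\ge1-n/N$, and $N=4n^2$ gives the first bound.

If the expansion has norm at most one, then $\ell_h(z)\ge1-z$ and Cauchy–Schwarz give

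$$R(f)\ge1+\frac1N\sum_{j\ge1}f(e_j)\ge1-\frac{\sqrt n}N.$$

Taking $N=4n$ gives the second bound.

(b) Let $P_+$ be uniform on $se_1',\dots,se_{N_+}'$, and let $P_-$ be uniform on $se_1,\dots,se_{N_-}$. The vector $w=-s^{-1}\sum_je_j$ has the stated norm and zero risk. Every point that is not a landmark has $k(x,x)=s^2$ and zero kernel value at every landmark. Thus $f$ ties at least a quarter of all pairs, and each tie has loss one. □

On the problems in (a), Corollary 3 reaches excess risk $\varepsilon$ with $O(\log(1/\varepsilon))$ landmarks in expectation. An expansion needs $\Omega(1/\varepsilon)$ terms in the worst case, or $\Omega(1/\varepsilon^2)$ under the norm constraint. The residual correction therefore gives an exponential saving over every rule for selecting Nyström points.

In (b), take $B=\sqrt{N_-}/s$ and $m_+=\lceil2500B^2\rceil$. Corollary 3 gives expected risk at most $\frac15$. It uses $O(N_-)$ landmarks in expectation, since $\Gamma(m_+C_+)\le m_+s^2\le2501N_-$. Two choices of the parameters are of interest.

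- If $N_+=N_-=N$ and $s^2=N^{1-\beta}$, then $\mu_j\le j^{-\beta}$ and $N=B^{2/\beta}$. The dependence on $B$ in (11) is thus optimal, even among arbitrary nonlinear functions of kernel values.
- If $N_+\ge2m_+$, no function of $k(x,x)$ and the kernel values at rare training points has risk below $\frac14$. The rare class bounds the number of landmarks required, but some of them must come from the majority class.

### 5.2. Number of Samples

We use a standard argument of Assouad type (see Tsybakov, 2009). Shamir (2015) gives a related construction for the square loss. Let $\ell(z)=\log(1+e^{-z})$.

**Lemma 8.** *Let $0<\gamma\le1$ and $m\gamma^2\le N$. For $\omega\in\{\pm1\}^N$, let $I$ be uniform on $\{1,\dots,N\}$, and let $S\in\{\pm1\}$ satisfy $\Pr(S=1\mid I)=1/(1+e^{-\gamma\omega_I})$. Let $\hat v\in\mathbb R^N$ be any possibly randomized estimator based on $m$ independent copies of $(I,S)$. If $\omega$ is uniform, then on a new copy,*

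$$\mathbb E\big[\ell(S\hat v_I)-\ell(S\gamma\omega_I)\big]\ge\frac{\gamma^2}{40}.$$

PROOF. Given $I=i$, the excess loss is nonnegative and convex in $\hat v_i$, and it vanishes at $\gamma\omega_i$. If $\hat v_i\omega_i\le0$, it is at least its value at zero. By Pinsker's inequality, that value is at least $\frac12\tanh^2(\gamma/2)\ge\gamma^2/10$.

Two sign vectors that differ only at $i$ give sample laws with divergence

$$\frac mN\,\gamma\tanh(\gamma/2)\le\frac12.$$

Their total variation distance is therefore at most $\frac12$. Hence $\Pr(\hat v_i\omega_i\le0)\ge\frac14$ for every $i$, and the bound follows. □

**Theorem 9.** *Let $\mathcal X$ be the unit ball of $\ell^2$, and take $\pi=\frac12$ and $b=0$. Measure expected excess logarithmic risk against the comparators $\|w\|\le1$. Let $m\ge1$ and $\beta>1$.*

*(a) Every learner has excess risk at least $2^{-\beta}m^{-\beta/(\beta+1)}/40$ on some distribution with $\mu_j\le j^{-\beta}$.*

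*(b) Every learner whose predicted log-odds have the form $f_{\hat w}$, with $\hat w$ of any norm, has excess risk at least $m^{-1/2}/160$ on some distribution with $C_+$ of rank one.*

PROOF. In both parts, the training sample can be generated from the sample in Lemma 8 and independent randomness.

(a) Take $N=\lceil m^{1/(\beta+1)}\rceil$, $\gamma=N^{-\beta/2}$ and $s=\gamma\sqrt N\le1$. Then $m\gamma^2\le N$. Let the label $Y\in\{\pm1\}$ be uniform and independent of $(I,S)$. Put $U=YS$ and $X=Us\,e_I$.

The operator $C_+$ has $N$ nonzero eigenvalues, each equal to $N^{-\beta}$, so the decay condition holds. The unit vector $w=N^{-1/2}\sum_i\omega_ie_i$ has loss $\ell(S\gamma\omega_I)$.

A predictor with log-odds $v(I,U)$ has loss $\ell(S\,U\,v(I,U))$. Since $U$ is independent of $(I,S)$, we can condition on the test value of $U$ and apply Lemma 8. The excess risk, averaged over $\omega$, is at least $N^{-\beta}/40$. Finally, $N\le2m^{1/(\beta+1)}$.

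(b) Take $N=\lceil\sqrt m\rceil$ and $\gamma=N^{-1/2}$, so that $m\gamma^2\le N$. Let rare inputs be uniform on $\pm e_0$, and let majority inputs be $-Se_I$.

The unit vector $w=\gamma\sum_{i\ge1}\omega_ie_i$ has loss $\log2$ on the rare class. By symmetry and convexity, no linear hypothesis has smaller average loss there. On the majority class, $\hat w$ has loss $\ell(S\hat w_I)$, while $w$ has loss $\ell(S\gamma\omega_I)$. By Lemma 8, the excess risk averaged over $\omega$ is at least

$$\frac12\cdot\frac{\gamma^2}{40}\ge\frac1{160\sqrt m}.\qquad\square$$

For balanced classes, (18) and Theorem 9(a) identify the minimax rate under a one-class capacity condition as $m^{-\beta/(\beta+1)}$, with no logarithmic gap. The two classes in the proof of (a) have the same covariance operator. Imposing the decay condition on the majority class as well therefore does not improve the rate.

Part (b) shows that no kernel expansion attains this rate. On the distributions in (b), Corollary 6 with $\lambda=1$ gives excess risk $O(m^{-1}\log m)$. Nonlinear predictors are known to improve the dependence of logistic regret on the comparator norm (Foster et al., 2018). Here the norm is one, and the improvement is in the exponent of the sample size.

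## 6. Multi-Level Rare Class Ranking

Suppose that labels take values in $\{0,1,\dots,h\}$, where level $0$ is the majority. This is the setting of the hospitalization problem studied by Tayal et al. (2018). Let $m_r$ be the number of points at level $r$, and let $K_{rr}$ be their kernel matrix. Put $m_+=\sum_{r\ge1}m_r$, and let $K_{++}$ be the kernel matrix of all points at nonzero levels.

The multi-level ranking loss is

$$\hat R_{\rm ml}(f)=\frac1D\sum_{i,j:\,y_i>y_j}\ell_h\big(f(x_i)-f(x_j)\big),\qquad D=\sum_{r<s}m_rm_s.$$

It is an upper bound on one minus the multi-level AUC.

**Corollary 10.** *(a) Suppose that $m_0\ge m_+$. Run the algorithm of Section 3 for $m_+$ rounds with $L_t=\hat R_{\rm ml}$, and let $\varepsilon=10B\sqrt{\kappa/m_+}$. Then*

$$\mathbb E\Big[\Big(\hat R_{\rm ml}(\bar f)-\min_{\|w\|\le B}\hat R_{\rm ml}(f_w)\Big)_+\Big]\le\varepsilon,\qquad\mathbb E\,n\le\frac52\Big(\Gamma(2K_{++}/\kappa)+\log(10+10/\varepsilon)\Big).$$

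*(b) Consider the multinomial model with score zero at level $0$ and score $\langle w_r,\phi(x)\rangle$ at level $r\ge1$. On every sequence, the predictor (14) has regret at most*

$$\sum_{r=1}^h\Big[\frac\lambda2\|w_r\|^2+\Big(1+\frac\kappa{4\lambda}\Big)\Gamma(K_{rr}/\lambda)\Big].$$

PROOF. (a) The loss is an average of pairwise hinge losses, so every subgradient has $\ell_1$ norm at most two. A point at level $r$ is the higher member of $\sum_{s<r}m_s$ pairs. Thus (3) holds with weight $u_r=D^{-1}\sum_{s<r}m_s$, and $u_0=0$. Since $D\ge m_0m_+$,

$$u_r\le\frac{m_0+m_+}{m_0m_+}\le\frac2{m_+}.$$

Hence $M\preceq2\sum_{i:y_i\ne0}\phi(x_i)\phi(x_i)^T$. The claim follows from Theorem 2 and convexity.

(b) Work in $\mathcal F^h$. Represent level $0$ by the zero vector, and level $r$ by the vector with $\phi(x_t)$ in block $r$ and zeros elsewhere. The operator $M$ is then block diagonal, and block $r$ has the same nonzero eigenvalues as $K_{rr}$. The claim follows from Theorem 5(a). □

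In (b), each rare level pays only for its own examples. Neither the majority block nor any block between different levels appears.

## 7. Conclusion

RankRC rests on the expectation that the rare class should set the cost of a rare class problem. We have proved this in two senses. The log-determinant of the rare class kernel matrix bounds the number of kernel functions needed to attain the risk guarantee of RankSVM. The same quantity bounds logistic regret and yields the minimax rate under a capacity condition on that class alone.

Both results require a change in the hypothesis. Kernel expansions can be exponentially larger and statistically slower, and landmarks from the rare class alone can fail. A quadratic correction, which lowers the scores of points that the model represents poorly, removes the dependence on the majority class.

The test risk bounds here hold in expectation, and the two main results use different algorithms. The predictor of Section 4 requires integration against a log-concave density and retains the past examples. It remains open whether a single method can attain its fast rate with a comparably small number of kernel functions.
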